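# The exact generic order of strict efficiency for smooth and tame vector problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** I. Ginchev has characterized the strictly efficient points of a prescribed order ν by directional derivatives of order at most ν. We determine which ν has to be prescribed. Let the ordering cone in $\mathbb R^m$ (closed, convex, with nonempty interior) and the $d$-dimensional feasible set be semialgebraic, or more generally tame. Let the objective be the sum of a $C^\infty$ map and a tame map, which may be discontinuous. We prove that, after almost every linear perturbation of the objective, every local weakly efficient point is strictly efficient of order $\min\{d+1,\,2\lceil m/2\rceil\}$. For each lower order we bound the dimension of the set of weakly efficient points at which that order fails. The order and all the bounds are attained, stably, by polynomial problems ordered by the positive orthant. No finite order works in general for $C^{1,1}$ objectives, or for polynomial objectives with an arbitrary ordering cone.

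**Key words:** vector optimization, strict efficiency, isolated minimizers, higher-order optimality conditions, generic linear perturbations.

**Math. Subject Classification:** 90C29, 90C46, 90C31, 14P10.

## 1 Introduction

Let $X\subset\mathbb R^n$ and $f:X\to\mathbb R^m$, and let $C\ne\mathbb R^m$ be a closed convex cone with nonempty interior. We study local solutions of

$$\min\nolimits_C f(x),\qquad x\in X. \tag{1}$$

A point $x^0\in X$ is a *w-minimizer* (weakly efficient point) if $f(x)-f(x^0)\notin-\operatorname{int}C$ for all $x\in X$ near $x^0$. It is an *i-minimizer of order $k$* (strictly efficient point) if, for some $c>0$,

$$\operatorname{dist}\big(f(x)-f(x^0),-C\big)\ge c\|x-x^0\|^k\quad\text{for all }x\in X\text{ near }x^0 .$$

Continuing [5] and [10], Ginchev [6] gives coinciding necessary and sufficient conditions for an i-minimizer of a given order ν. The order is an input to this test. A point that fails the test may still pass at a higher order, or may be a w-minimizer of no finite order. So it remains to find out how many derivatives are needed to decide efficiency itself.

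For scalar problems the generic answer is two. After almost every linear perturbation, all local minimizers have quadratic growth. This is classical for smooth functions, and Drusvyatskiy, Ioffe and Lewis [3] prove it for lower semicontinuous semialgebraic functions. The solutions of a vector problem form continua, along which degenerate points cannot be avoided. For generic smooth maps and the cone $\mathbb R^m_+$, Wan [15, 16] obtains criteria of finite order. The codimension estimate behind them (see [9]) corresponds to the order $\min\{n,m\}+1$. There, genericity permits arbitrary smooth changes of the objective.

Here the objective is fixed, and only its linear part is changed:

$$f_A(x)=f(x)+Ax,\qquad A\in\mathcal A:=\mathbb R^{m\times n}.$$

Suppose that $X$ and $C$ are tame (for instance, semialgebraic) and that $f$ is the sum of a tame map and a $C^\infty$ map. We prove that, for almost every $A$, **all** w-minimizers of $f_A$ are i-minimizers of order

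$$\nu=\min\{d+1,\ 2\lceil m/2\rceil\},\qquad d=\dim X. \tag{2}$$

Thus order 2 suffices for two objectives, order 4 for three or four, and order 6 for five or six, whatever the number of variables. No convexity, continuity or constraint qualification is assumed, and the cone need not be polyhedral.

Section 2 recalls the scalarization and the properties of tame sets. Section 3 derives a multiplier identity for families of degenerate minimizers. Section 4 proves the main result, Theorem 4.1. Section 5 shows that its bounds are attained. Section 6 gives counterexamples with a $C^{1,1}$ objective and with a non tame cone. Section 7 contains comments.

## 2 Scalarization and tame data

Fix $e\in\operatorname{int}C$, and let $C'$ be the positive polar cone of $C$. The set $\Gamma=\{\xi\in C'\mid\langle\xi,e\rangle=1\}$ is a compact convex base of $C'$. Put

$$\sigma(y)=\max_{\xi\in\Gamma}\langle\xi,y\rangle,\qquad \phi(x)=\sigma\big(f(x)-f(x^0)\big).$$

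The function σ is sublinear and satisfies $\sigma(y+\rho e)=\sigma(y)+\rho$. It is negative exactly on $-\operatorname{int}C$, and $\max\{\sigma,0\}$ lies between two positive multiples of $\operatorname{dist}(\cdot,-C)$. Hence $x^0$ is a w-minimizer if and only if $\phi\ge0$ near $x^0$ in $X$. It is an i-minimizer of order $k$ if and only if $\phi(x)\ge c\|x-x^0\|^k$ there, for some $c>0$.

For $X=\mathbb R^n$ and $u\ne0$, the lower derivatives of [5] are

$$\phi_-^{(k)}(x^0,u)=\liminf_{(t,u')\to(0^+,u)}\frac{k!}{t^k}\Big(\phi(x^0+tu')-\sum_{i<k}\frac{t^i}{i!}\phi_-^{(i)}(x^0,u)\Big),\qquad k=0,1,\dots,$$

as long as the preceding ones are finite. Since $\phi(x^0)=0$, condition $\mathbb S^k_-(\phi,x^0,u)$ of [6] says that the derivatives of orders less than $k$ vanish and the derivative of order $k$ is positive.

**Theorem 2.1** ([6, Theorem 4.1]). *Let $X=\mathbb R^n$. A point $x^0$ is an i-minimizer of order ν if and only if for every $u\ne0$ condition $\mathbb S_-^k(\phi,x^0,u)$ holds with some $k\le\nu$.*

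Throughout, *smooth* means $C^\infty$, and submanifolds are smooth and embedded. A smooth function is *flat* at a point if it vanishes there together with all its derivatives.

*Tame* means definable in a fixed o-minimal structure on the real field that admits smooth cell decomposition. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure $\mathbb R_{\mathrm{an},\exp}$. We use the following standard facts [2].

- Sets and functions defined from tame ones by first-order formulas are tame.
- A tame function on $(0,1)$ is smooth, and either constant or strictly monotone, near $0$. In particular, it has a limit in $[-\infty,+\infty]$ at $0$.
- Finitely many tame sets and functions admit a compatible finite decomposition into smooth cells, on which the functions are smooth. Each cell is a submanifold, tamely diffeomorphic to an open subset of some $\mathbb R^l$.
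- A tame subset of $\mathbb R^l$ with empty interior has measure zero, and its closure has dimension less than $l$.

## 3 Multipliers for families of degenerate minimizers

We first show that a tame asymptotic estimate can be differentiated along suitable cells.

**Lemma 3.1.** *Let $k\ge1$, and let $h:Z\times(0,1)\to\mathbb R\cup\{+\infty\}$ be tame, with $h(p,t)=o(t^k)$ for every $p\in Z$. Then $Z$ is a finite union of smooth cells $S$ with the following property. For every $p\in S$, the restriction of $h$ to $S\times(0,1)$ is smooth near $(p,t)$ for all small $t$, and its derivatives satisfy*

$$\partial_ph(p,t)=o(t^k),\qquad \partial_th(p,t)=o(t^{k-1}).$$

**Proof.** By induction on the dimension, it is enough to treat a dense open tame subset of a cell. Identify the cell with an open set $\Omega\subset\mathbb R^l$. By cell decomposition, after a closed set of smaller dimension is removed from Ω, the function $h$ is smooth on $\{0<t<\delta(p)\}$ for some continuous $\delta>0$. The quotient $\partial_th/t^{k-1}$ has a limit as $t\to0^+$, and l'Hôpital's rule shows that the limit is $0$.

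Put $\eta=h/t^k$. Suppose that $\lim_{t\to0^+}\partial_{p_i}\eta(p,t)\ne0$ on a set with nonempty interior. This set is the countable union of the tame sets on which $\delta>1/\mu$ and $\pm\partial_{p_i}\eta\ge1/\mu$ for all $0<t<1/\mu$, where $\mu\in\mathbb N$ and the sign is fixed. One of them contains a box. Integrating along a segment in this box parallel to the $p_i$-axis contradicts $\eta\to0$ at its endpoints. So the exceptional set has smaller dimension. □

Let $X$, $C$ and $g:X\to\mathbb R^m$ be tame, and let $X_0\subset X$ be a smooth cell such that $g|_{X_0}$ is smooth. Fix $k\ge1$ and an even integer $N\ge k+2$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most $N$. For $p=(x,P)\in X_0\times\mathcal P$ put

$$y(p)=g(x)+P(x),\qquad \phi_p(z)=\sigma\big(g(z)+P(z)-y(p)\big)\quad(z\in X).$$

Let $Z$ be the set of those $p$ for which $x$ is an i-minimizer of $g+P$ on $X$ of order $N$, but not of order $k$.

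**Lemma 3.2.** *The set $Z$ is a countable union of smooth cells $S$, each having an index $j\in\{1,\dots,n\}$ with the following property. For every $p=(x,P)\in S$ there are $\xi(t)\in\Gamma$, $z(t)\in\mathbb R^n$ and $\lambda(t)\in\mathbb R$, defined for all small $t$ of one sign, such that*

$$z_j(t)=x_j+t,\qquad z(t)-x=O(t),\qquad\lambda(t)=o(t^{k-1}),$$

*and, for every $\dot p=(\dot x,\dot P)\in T_pS$,*

$$\big\langle\xi(t),\dot P(z(t))-y'(p)\dot p\big\rangle+\lambda(t)\dot x_j=o(t^k). \tag{3}$$

**Proof.** For a bounded open box $U$ with rational vertices, let $Z_U$ consist of the $p\in Z$ such that $x\in U$ and $\phi_p(z)\ge c\|z-x\|^N$ on $X\cap U$ for some $c>0$. These countably many tame sets cover $Z$. On $Z_U\times(0,1)$ consider the $2n$ tame functions

$$h_{j,\pm}(p,t)=\inf\{\phi_p(z)\mid z\in X\cap U,\ z_j=x_j\pm t\}\ \ge\ ct^N.$$

For each $p$, one of them is the smallest for all small $t$. Partition $Z_U$ accordingly, and denote that function by $h$. We treat the sign $+$, the other being symmetric.

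By the choice of $h$,

$$\phi_p(z)\ge h(p,\|z-x\|_\infty)\quad\text{for }z\in X\setminus\{x\}\text{ near }x. \tag{4}$$

Since $x$ is not of order $k$, it follows that $\liminf h(p,t)/t^k=0$. Tameness gives $h(p,t)=o(t^k)$. Being positive, $h(p,\cdot)$ is strictly increasing near $0$. Take the cells $S$ of Lemma 3.1.

Fix $p\in S$ and a small $t>0$. Let $z(t)$ be the limit of a convergent minimizing sequence $(z^i)$ for $h(p,t)$. Then $c\|z(t)-x\|^N\le h(p,t)$, so $z(t)\to x$ as $t\to0$. For large $i$ we have $\phi_p(z^i)<h(p,2t)$, and (4) yields $\|z(t)-x\|_\infty\le2t$.

Let $p'=(x',P')\in S$ be close to $p$. The points $z^i$ are admissible in the infimum defining $h(p',t+x_j-x_j')$. By subadditivity of σ,

$$h(p',t+x_j-x'_j)\le h(p,t)+\sigma\big((P'-P)(z(t))-y(p')+y(p)\big).$$

Differentiating along curves in $S$, we obtain

$$\partial_ph\,\dot p-\partial_th\,\dot x_j\le\max_{\xi\in\Gamma}\big\langle\xi,\dot P(z(t))-y'(p)\dot p\big\rangle\qquad\text{for all }\dot p\in T_pS.$$

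The left side is linear in $\dot p$. The right side is the support function of a compact convex set of linear forms on $T_pS$, indexed by Γ. So the left side is one of these forms, say the one given by $\xi(t)$. This is (3) with $\lambda=\partial_th$. □

## 4 Optimality conditions for the perturbed problem

The next lemma allows us to handle objectives that are smooth but not tame. Recall that a σ-ideal is a family of sets closed under subsets and countable unions.

**Lemma 4.1.** *Let $\mathcal I$ be a σ-ideal of subsets of a manifold, and let $E\notin\mathcal I$. There are a submanifold $W$ and a nonempty set $E^*\subset E\cap W$ such that:*

*(i) no nonempty relatively open subset of $E^*$ belongs to $\mathcal I$;*

*(ii) a smooth function on an open set $O\subset W$ which vanishes on $E^*\cap O$ is flat at every point of $E^*\cap O$.*

**Proof.** Choose $W$ of least dimension with $E\cap W\notin\mathcal I$. Remove from $E\cap W$ all its relatively open subsets that belong to $\mathcal I$. Countably many of them have the same union, so the remainder $E^*$ is nonempty and satisfies (i).

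Suppose that a function as in (ii) has nonzero differential at a point of $E^*$. Near that point $E^*$ lies in a hypersurface of $W$, contrary to (i) and the choice of $W$. So the first partial derivatives also vanish on $E^*\cap O$, and we iterate. □

Properties (i) and (ii) persist when $W$ is replaced by an open subset that meets $E^*$.

Denote by $E_k(F)$ the set of w-minimizers of a map $F$ which are not i-minimizers of order $k$. Put

$$D_k=\min\{d-k,\ m-1-2\lfloor k/2\rfloor\}.$$

The number ν in (2) is the least $k\ge1$ with $D_k<0$.

**Theorem 4.1.** *Consider problem (1) with tame $X$ and $C$, and let $d=\dim X$. Suppose that $f=g+s$, where $g$ is tame and $s$ is smooth on an open set containing $X$. Then for Lebesgue almost every $A\in\mathcal A$ the following assertions hold.*

*(a) Every w-minimizer of $f_A$ is an i-minimizer of order $\nu=\min\{d+1,2\lceil m/2\rceil\}$.*

*(b) For $1\le k<\nu$, the set $E_k(f_A)$ is contained in a countable union of submanifolds of dimension at most $D_k$.*

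**Proof.** We prove (b) for every $k\ge1$, with the convention that a manifold of negative dimension is empty. This includes (a).

Decompose $X$ into finitely many cells on which $g$ is smooth. Fix one cell $X_0$ and fix $k$. Call a subset of $X_0\times\mathcal A$ *small* if, for almost every $A$, its fibre over $A$ is covered by countably many submanifolds of dimension at most $D_k$. The small sets form a σ-ideal. Assume on the contrary that

$$E=\{(x,A)\in X_0\times\mathcal A\mid x\in E_k(f_A)\}$$

is not small.

$1^0$. *Reduction to a smooth family.* Take $N$, $\mathcal P$ and $Z$ as in Section 3. Let $T_xs$ be the Taylor polynomial of $s$ of degree $N$ at $x$. Define a smooth map $J(x,A)=(x,P)$ by

$$P(z)=T_xs(z)+Az+\|z-x\|^Ne .$$

Then $y(J(x,A))=f_A(x)$, and

$$\phi_{J(x,A)}(z)=\sigma\big(f_A(z)-f_A(x)\big)+\|z-x\|^N+o(\|z-x\|^N).$$

Hence $J(E)\subset Z$. So $E\cap J^{-1}(S)$ is not small for some cell $S$ of Lemma 3.2. Let $j$ be the index of $S$. Apply Lemma 4.1 to this set, obtaining $W$ and $E^*$.

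By Sard's theorem, the critical points of the projection $W\to\mathcal A$ form a small set. Shrinking $W$, we may assume that the projection is a submersion, with fibres of dimension $r\ge0$. Since $W$ is not small,

$$r>D_k. \tag{5}$$

Fix $(x,A)\in E^*$. Local equations of $S$, composed with $J$, vanish on $E^*$ near this point. By (ii), $J'$ maps $T_{(x,A)}W$ into the tangent space of $S$.

Let $V\subset T_{(x,A)}W$ consist of the vectors $(\dot x,\dot A)$ for which all columns of $\dot A$ vanish except possibly the $j$-th, denoted by $\dot a$. We write them as $(\dot x,\dot a)$. The map $(\dot x,\dot a)\mapsto\dot a$ sends $V$ onto $\mathbb R^m$. Its kernel is an $r$-dimensional subspace $V_0\subset T_xX_0$.

Let $B$ be the derivative of $f_A|_{X_0}$ at $x$. For the image $\dot p$ under $J'$ of a vector of $V$,

$$\dot P(z)=z_j\dot a+O(\|z-x\|^{N-1}),\qquad y'(p)\dot p=B\dot x+x_j\dot a .$$

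Since $N-1>k$, identity (3) becomes

$$t\langle\xi(t),\dot a\rangle=\ell_t(\dot x)+o(t^k)\quad\text{on }V,\qquad\text{where }\ \ell_t(\dot x):=\langle\xi(t),B\dot x\rangle-\lambda(t)\dot x_j . \tag{6}$$

$2^0$. *At every point of $E^*$,*

$$k+r\le d,\qquad k+\dim BV_0\le m. \tag{7}$$

Put $b^0=e$, so that $\langle\xi(t),b^0\rangle=1$. For $i=1,\dots,k$, choose $v^i$ with $(v^i,b^{i-1})\in V$ and put $b^i=Bv^i$. By induction, (6) and $\lambda=o(t^{k-1})$ give

$$\ell_t(v^i)=t^i+o(t^k),\qquad\langle\xi(t),b^i\rangle=t^i+o(t^{k-1}).$$

For $v\in V_0$ they give $\ell_t(v)=o(t^k)$ and $\langle\xi(t),Bv\rangle=o(t^{k-1})$. Therefore $v^1,\dots,v^k$ are linearly independent modulo $V_0$, and $b^0,\dots,b^{k-1}$ are linearly independent modulo $BV_0$. This proves (7).

For $k=m+1$, (7) is already a contradiction. Since $D_{m+1}<0$, we have proved that, outside a null set of matrices, all w-minimizers of $f_A$ are i-minimizers of order $m+1$. For the other values of $k$ we may therefore assume that the pairs lying over this null set were removed from $E$ at the outset.

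$3^0$. *We may assume that $B$ is injective on $V_0$ throughout $W$.* Let $r_0$ be the largest rank of $B|_{V_0}$ on $E^*$, attained at $(x,A)$. Suppose that $r_0<r$.

Use local coordinates $(c,A)$ on $W$, with $c\in\mathbb R^r$. The minors of size $r_0+1$ of $\partial_c[f_A(x(c,A))]$ vanish on $E^*$, so they are flat at the chosen point. On the fibre through this point, take new coordinates whose first $r_0$ members are components of $f_A$. The minors remain flat. Hence the derivative of $f_A$ with respect to the next coordinate is flat.

Along that coordinate line we obtain a regular curve in $X$ through $x$ on which $f_A-f_A(x)$ is flat at $x$. This is impossible for an i-minimizer of order $m+1$. Thus $r_0=r$, and we shrink $W$ around the chosen point.

Now (7) gives $r\le\min\{d,m\}-k$. For odd $k$ this contradicts (5). For even $k$ it leaves only the case

$$r=m-k. \tag{8}$$

$4^0$. *A determinant in case (8).* Fix $(x^0,A^0)\in E^*$ and coordinates $(c,A)$ near it, with $c=0$ at that point. For $b\in\mathbb R^m$, let $\partial_b$ denote differentiation as the $j$-th column of $A$ moves in direction $b$. At each point of $W$ put

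$$Y=BV_0,\qquad Mb=B\,\partial_bx .$$

At a point of $E^*$, the vectors $b^0,\dots,b^{k-1}$ form a basis modulo $Y$, by (8). Consequently

$$Y=\{b\in\mathbb R^m\mid\langle\xi(t),b\rangle=o(t^{k-1})\}. \tag{9}$$

By (6), $\langle\xi(t),Mb\rangle=t\langle\xi(t),b\rangle+o(t^{k-1})$. Hence $MY\subset Y$ and $M^k\mathbb R^m\subset Y$. So at every point of $E^*$ the map $M$ induces a nilpotent operator on $\mathbb R^m/Y$.

Let $a^1,\dots,a^k$ be a basis of a complement $H$ of $Y$ at $(x^0,A^0)$. Consider

$$\Delta=\det\big[B\partial_{c_1}x,\dots,B\partial_{c_r}x,\ Ma^1-ta^1,\dots,Ma^k-ta^k\big].$$

This is a polynomial of degree $k$ in $t$, whose coefficients are smooth on $W$ near $(x^0,A^0)$. Its leading coefficient β does not vanish there. By nilpotency, the other coefficients vanish on $E^*$. By (ii), they are flat at $(x^0,A^0)$.

Restrict to the submanifold $W_1$ on which $A$ differs from $A^0$ only by a vector $a\in H$ in the $j$-th column. It has dimension $r+k=m$ and coordinates $w=(c,a)$. For small $(w,t)$,

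$$\Delta(w,t)=\beta(w)t^k+O(\|w\|^{k+1}),\qquad\beta(0)\ne0. \tag{10}$$

$5^0$. *Case (8) is impossible for even $k$.* Put $\tau(w)=x_j(w)$ and $q(w)=f_{A^0}(x(w))$. Define two maps from a neighbourhood of $0$ in $\mathbb R^{m+1}$ to $\mathbb R^{m+1}$:

$$\Theta(w,t)=\big(\tau(w)+t,\ q(w)-ta\big),\qquad\Psi(w,\rho)=\big(\tau(w),\ q(w)+\rho e\big).$$

On $W_1$ we have $B\dot x=\dot q+a\dot\tau$. Row operations therefore give $\det\Theta'=\pm\Delta$.

The derivative $\Psi'(0,0)$ is invertible. Indeed, a vector in its kernel satisfies $\dot x_j=0$ and $B\dot x=-\dot\rho e$. Then (6) reads $t\langle\xi(t),\dot a\rangle=-\dot\rho+o(t^k)$. Thus $\dot\rho=0$, and $\dot a\in Y\cap H=\{0\}$ by (9). Finally, $\dot x\in V_0$ and $B\dot x=0$, so $\dot x=0$.

Write $\Psi^{-1}\Theta(w,t)=(\tilde w,\rho)$. For $t=0$ we have $\tilde w=w$ and $\rho=0$. Hence $(\tilde w,t)$ are local coordinates, in which $\rho=R(\tilde w,t)$ with $R(\cdot,0)=0$. By the chain rule for determinants, $\partial_tR$ equals Δ times a nonvanishing smooth function. From (10),

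$$\partial_tR(\tilde w,t)=\gamma t^k+O\big((\|\tilde w\|+|t|)^{k+1}\big)$$

with a constant $\gamma\ne0$.

Integrate in $t$, and then take $w=0$, so that $\tilde w=O(t)$. The equality $\Psi(\tilde w,\rho)=\Theta(0,t)$ gives

$$f_{A^0}(x(\tilde w))-f_{A^0}(x^0)=-\Big(\frac{\gamma}{k+1}t^{k+1}+O(t^{k+2})\Big)e .$$

Since $k+1$ is odd, this vector lies in $-\operatorname{int}C$ for all small $t$ of a suitable sign. The points $x(\tilde w)$ belong to $X$ and tend to $x^0$. So $x^0$ is not a w-minimizer of $f_{A^0}$, a contradiction. □

The conditions of [6] now become a finite test for weak efficiency itself.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, for almost every $A$ and every $x^0\in X$ the following are equivalent:*

*(a) $x^0$ is a w-minimizer of $f_A$;*

*(b) $x^0$ is an i-minimizer of order ν of the map obtained from $f_A$ by replacing $s$ with its Taylor polynomial of degree ν at $x^0$.*

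*If $X=\mathbb R^n$, they are also equivalent to:*

*(c) for every $u\ne0$, condition $\mathbb S^k_-(\phi,x^0,u)$ holds with some $k\le\nu$, where $\phi=\sigma(f_A-f_A(x^0))$.*

**Proof.** By Theorem 4.1, (a) is equivalent to $x^0$ being an i-minimizer of order ν. This property is unaffected by terms $o(\|x-x^0\|^\nu)$, which gives (b). Theorem 2.1 gives (c). □

## 5 Sharpness of the order

The bounds of Theorem 4.1 cannot be improved, even if all small smooth perturbations are admitted.

**Theorem 5.1.** *Let $X=\mathbb R^n$ and $C=\mathbb R^m_+$, and let $1\le k<\nu$. There is a polynomial map $f$ such that, for every smooth $\tilde f$ sufficiently $C^{k+2}$-close to $f$ on the unit ball, $E_k(\tilde f)$ contains a nonempty submanifold of dimension $D_k$. In particular, for no $n,m\ge1$ can the order ν be replaced by $\nu-1$.*

**Proof.** Put $l=D_k+k$. Then $k\le l\le\min\{n,m\}$, and $l<m$ if $k$ is even. Write $x=(t,u,z)\in\mathbb R\times\mathbb R^{l-1}\times\mathbb R^{n-l}$, and define

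$$f_i=u_i\ \ (i<l),\qquad f_l=t^{k+1}+\sum_{i=1}^{k-1}u_it^i-\sum_{i=1}^{l-1}u_i+\|z\|^2,\qquad f_i=-t\ \ (i>l).$$

Use $\tilde f_1,\dots,\tilde f_{l-1}$ as new coordinates $u$. On a fixed small box, $\tilde f_l$ is strongly convex in $z$. Its minimizer $\zeta(t,u)$ and its minimal value $\psi(t,u)$ are $C^{k+1}$-close to $0$ and to $f_l(t,u,0)$ respectively. In particular, $\partial_{u_i}\psi\le-1/2$.

Consider the equations $\partial_t^i\psi=0$, $i=1,\dots,k$. For $\tilde f=f$ they hold at the origin, where their Jacobian with respect to $(u_1,\dots,u_{k-1},t)$ is nonsingular. So they define a nonempty manifold of dimension $l-k=D_k$ near the origin. At each point $(t_0,u^0)$ of this manifold,

$$\psi(t,u^0)-\psi(t_0,u^0)=(\gamma+o(1))(t-t_0)^{k+1},\qquad\gamma>0.$$

We show that $x^0=(t_0,u^0,\zeta(t_0,u^0))$ belongs to $E_k(\tilde f)$.

Suppose that $\tilde f(x)<\tilde f(x^0)$ componentwise for points $x$ arbitrarily close to $x^0$. Then $u<u^0$, and

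$$0>\tilde f_l(x)-\tilde f_l(x^0)\ge(\gamma+o(1))(t-t_0)^{k+1}+\tfrac12\sum_i(u^0_i-u_i)+\tfrac12\|z-\zeta(t,u)\|^2 .$$

For odd $k$ this is impossible. For even $k$ it forces $t<t_0$ and $\|u-u^0\|+\|z-\zeta(t,u)\|=o(|t-t_0|)$. Then $\tilde f_m(x)>\tilde f_m(x^0)$, because $\tilde f_m$ is $C^1$-close to $-t$. Hence $x^0$ is a w-minimizer.

On the curve $(t,u^0,\zeta(t,u^0))$, $t>t_0$, the first $l-1$ components are constant. The $l$-th grows by $O((t-t_0)^{k+1})$, and the remaining ones decrease. So $x^0$ is not an i-minimizer of order $k$. □

## 6 Problems with non tame data

Theorem 2.1 holds for arbitrary maps and cones. We show that Theorem 4.1 extends in neither direction. Both examples use the next two lemmas.

Let $K\ne\mathbb R^\mu$ be a closed convex cone with an interior point $e_0$, and let $F:\mathbb R\times\mathbb R^l\to\mathbb R^\mu$ be locally Lipschitz. Put

$$C=\mathbb R^l_+\times K,\qquad f(t,u)=\Big(u,\ F(t,u)-L\sum_iu_i\,e_0\Big). \tag{11}$$

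For small $A$, the first $l$ components of $f_A$ are constant along a unique direction $v=(1,\theta)$. We have

$$f_A(x+tv)-f_A(x)=(0,I(t)),\qquad I(t)=F(x+tv)-F(x)+tb .$$

Here θ and $b$ are smooth functions of $A$ which vanish at $A=0$.

**Lemma 6.1.** *Fix $L$ sufficiently large, and let $A$ be sufficiently small. If $\|x\|<1$ and $I(t)\notin-\operatorname{int}K$ for all small $|t|$, then $x$ is a w-minimizer of $f_A$.*

**Proof.** Write a nearby point as $x+tv+(0,\eta)$. If the first $l$ components of $f_A$ all decrease, then $-\sum_i\eta_i\ge\|\eta\|/2$. The increment of the last block is $I(t)-L\sum_i\eta_i\,e_0+O(\|\eta\|)$, with a constant independent of $L$. For large $L$ it belongs to $I(t)+K$, and hence not to $-\operatorname{int}K$. □

Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $[1,2]$, with $\chi(3/2)=1$. Put $\delta_1=1/100$ and $\delta_{i+1}=\delta_i^{\,i+2}$. For real $p,q$ define

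$$G(p,q)=p^2\Big(1-\sum_{i\ge1}\chi(p/\delta_i)\big(1+\sin(q/\delta_i)\big)\Big).$$

The summands, multiplied by $p^2$, have disjoint supports and uniformly bounded second derivatives. So $G$ has a Lipschitz gradient.

**Lemma 6.2.** *Let $Q(u,p)$ and $\varepsilon(u,p)$ be smooth on a closed square centred at $0$, and let $|\partial_uQ-1|$, $|\partial_pQ|$ and $|\varepsilon|$ be at most $1/10$. Then there is $u$ such that*

$$\Lambda(p)=G(p,Q(u,p))-\varepsilon(u,p)p^2$$

*is nonnegative for small $|p|$, and $\Lambda(p_i)\le p_i^{\,i}$ for large $i$ along a sequence $p_i\to0^+$.*

**Proof.** Outside the intervals $[\delta_i,2\delta_i]$ we have $\Lambda\ge0$. For large $i$, let $\mu_i(u)$ be the minimum of $\Lambda(p)/p^2$ on the $i$-th interval. The Lipschitz constant of $\mu_i$ is $O(1/\delta_i)$.

On every $u$-interval of length $10\delta_i$, the function $\sin(Q(u,3\delta_i/2)/\delta_i)$ takes both values $1$ and $-1$. At the corresponding points $\mu_i<0$ and $\mu_i>1/2$ respectively. So $\mu_i=\delta_i^{\,i}/2$ somewhere on the interval. For large $i$ there is then a closed subinterval of length $10\delta_{i+1}$ on which $0\le\mu_i\le\delta_i^{\,i}$. Take $u$ in the intersection of a nested sequence of such intervals. □

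**Example 6.1.** *There is a $C^{1,1}$ map $f:\mathbb R^3\to\mathbb R^3$ such that, for $C=\mathbb R^3_+$ and every small $A$, the map $f_A$ has a w-minimizer which is not an i-minimizer of any order.*

In (11) take $l=2$, $K=\mathbb R_+$ and $F=G(t,u_1)+u_2t$. At $x=(0,u_1,-b)$ we have

$$I(t)=G(t,u_1+\theta_1t)+\theta_2t^2 .$$

Choose $u_1$, with $|u_1|\le1/2$, by Lemma 6.2. Then $x$ is a w-minimizer by Lemma 6.1, and the points $x+p_iv$ exclude every finite order.

**Example 6.2.** *There are a cubic polynomial map $f:\mathbb R^4\to\mathbb R^7$ and a closed convex cone $C\ne\mathbb R^7$ with nonempty interior such that, for every small $A$, the map $f_A$ has a w-minimizer which is not an i-minimizer of any order.*

Choose κ so that $\Phi(p,q)=\kappa(p^2+q^2)+G(p,q)$ is convex. Let $-K\subset\mathbb R^4$ be the closed conic hull of $\{(1,p,q,w)\mid w\ge\Phi(p,q)\}$. Its interior consists of the positive multiples of the points $(1,p,q,w)$ with $w>\Phi(p,q)$. In (11) take $l=3$ and

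$$F(t,u)=t\,\big(1,\ t,\ u_1,\ \kappa(t^2+u_1^2)+u_2+u_3t\big).$$

For $x=(t_0,u)$ we can write $I(t)=(1+b_1)\,t\,(1,p,q,w)$, where $p,q,w$ are smooth functions of $(t,x,A)$. Put $\omega=w-\kappa(p^2+q^2)$. For $A=0$ we have $p=2t_0+t$. If also $t_0=0$, then $q=u_1$ and $\omega=u_2+u_3t$.

By the implicit function theorem, the equations

$$p=\omega=\partial_t\omega=0\quad\text{at }t=0$$

determine $(t_0,u_2,u_3)$ as smooth functions of $(u_1,A)$ near $0$, vanishing for $A=0$. With this choice $p=t/(1+b_1)$, and we may write $q=Q(u_1,p)$ and $\omega=\varepsilon(u_1,p)p^2$. As $A\to0$, we have $Q\to u_1$ and $\varepsilon\to0$ in $C^1$ on a fixed small square.

Now $\Phi(p,q)-w=G(p,Q)-\varepsilon p^2$. By Lemma 6.2 there is $u_1$ such that $I(t)\notin-\operatorname{int}K$ for small $|t|$, while $\operatorname{dist}(I(t),-K)=O(p_i^{\,i})$ for $p=p_i$. Lemma 6.1 completes the verification.

## 7 Comments

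The function σ is the scalarization of Gerth and Weidner [4], and φ agrees with the function used in [6]. For $m=1$, Theorem 4.1(a) reduces to generic quadratic growth, known for semialgebraic data from Bolte, Daniilidis and Lewis [1] in the convex case and from [3] without convexity. Those papers also establish other generic properties, which are not considered here.

The study of Pareto optima of generic smooth maps goes back to Smale [14]. The closest earlier results are those of Wan [15, 16], presented also by Lovison and Pecci [9]. Relative to them, Theorem 4.1 uses only linear perturbations, and it admits nonsmooth objectives, singular feasible sets and non polyhedral cones. It also gives the optimal order, which for even $m\le d$ is $m$ rather than $m+1$. Generic linear perturbations of smooth strongly convex vector problems are used in [7, 8] to describe the topology of the Pareto set.

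Several ideas in the proofs have precedents. That linear parameters can control jets of high order is the theme of Mather's theorem on generic projections [11]. Steps $4^0$ and $5^0$ adapt the classical idea of counting focal points in a family of lines; compare Ran [13]. Lemma 4.1 is in the spirit of A. P. Morse's decomposition lemma [12]. The map in Theorem 5.1 is built on the Morin normal form.

Example 6.1 of [6] shows that for a non polyhedral cone a constant multiplier may fail to detect strict efficiency. This motivates the moving multiplier $\xi(t)$ of Lemma 3.2, which also explains the bound on the order. At a persistent degenerate minimizer, the $m$ components of $\xi(t)$ must reproduce the $k$ functions $1,t,\dots,t^{k-1}$, and this is possible only for $k\le m$.

## References

[1] J. Bolte, A. Daniilidis, A. S. Lewis: *Generic optimality conditions for semialgebraic convex programs.* Math. Oper. Res. 36 (2011), 55–70.

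[2] L. van den Dries, C. Miller: *Geometric categories and o-minimal structures.* Duke Math. J. 84 (1996), 497–540.

[3] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis: *Generic minimizing behavior in semialgebraic optimization.* SIAM J. Optim. 26 (2016), 513–534.

[4] C. Gerth, P. Weidner: *Nonconvex separation theorems and some applications in vector optimization.* J. Optim. Theory Appl. 67 (1990), 297–320.

[5] I. Ginchev: *Higher order optimality conditions in nonsmooth optimization.* Optimization 51 (2002), 47–72.

[6] I. Ginchev: *Higher-order conditions for strict efficiency revisited.* Working paper 2009/4, Facoltà di Economia, Università dell'Insubria, Varese, 2009.

[7] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto: *Topology of Pareto sets of strongly convex problems.* arXiv:1904.03615.

[8] S. Ichiki: *A refined transversality theorem on linear perturbations and its applications.* arXiv:2101.00854.

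[9] A. Lovison, F. Pecci: *Hierarchical stratification of Pareto sets.* arXiv:1407.1755.

[10] D. V. Luu, P. T. Kien: *On higher-order conditions for strict efficiency.* Soochow J. Math. 33 (2007), 17–31.

[11] J. N. Mather: *Generic projections.* Ann. of Math. 98 (1973), 226–245.

[12] A. P. Morse: *The behavior of a function on its critical set.* Ann. of Math. 40 (1939), 62–70.

[13] Z. Ran: *The (dimension + 2)-secant lemma.* Invent. Math. 106 (1991), 65–71.

[14] S. Smale: *Global analysis and economics I. Pareto optimum and a generalization of Morse theory.* In: Dynamical Systems, 531–544, Academic Press, New York, 1973.

[15] Y.-H. Wan: *On the algebraic criteria for local Pareto optima I.* Topology 16 (1977), 113–117.

[16] Y.-H. Wan: *On the algebraic criteria for local Pareto optima II.* Trans. Amer. Math. Soc. 245 (1978), 385–397.
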